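# The Choice of MDS Code in Decentralized Coded Prefetching: A Factor-$r$ Gap under Linear Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized caching scheme of Wei and Ulukus, each file is expanded by an $(rF,F)$ maximum distance separable (MDS) code, and each user stores random coded symbols. The rate of that scheme is the same for all MDS codes. We show that the best delivery rate depends on the code. We assume large files and at least as many files as active users, and write $\mu=M/N$ for the normalized cache size. For every rational $\mu$ and $r$, we construct an MDS code with large symbols for which a linear delivery achieves the rate of uncoded decentralized prefetching, which is below $(1-\mu)/\mu$ for any number of users. In contrast, if the files are encoded with independent random codes over a large field, the optimal linear delivery rate tends to exactly $r(1-\mu)/\mu$ as the number of users grows. Finally, for $\mu=1/2$ and $K\ge2$ users holding disjoint symbols, the optimal rate over all MDS codes and all deliveries, linear or not, is $1-2^{1-K}$.

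## I. Introduction

Consider a server that holds $N$ files and reaches its users over a noiseless broadcast link. In a placement phase, every user fills a cache that can hold $M$ files. In a later delivery phase, $K$ of the users each ask for a file, and the server answers with a single broadcast. Maddah-Ali and Niesen showed that coded multicasting keeps the broadcast shorter than $(1-\mu)/\mu$ files for every $K$, where $\mu=M/N$. This holds both for coordinated caches [1] and for caches filled independently at random [2]. For uncoded prefetching the optimal rates are known [3], and they are within a factor of 2.00884 of the unrestricted optimum [4].

Wei and Ulukus [5] encode every file with an $(rF,F)$ MDS code before the random placement. A user then needs only $F$ coded symbols, so the server can omit the multicast messages with the smallest audiences. A closely related scheme appears in [6], and random caching of MDS-coded symbols was used earlier in device-to-device networks [7]. The redundancy has a price. Each symbol is cached $r$ times less often, and for large $K$ the rate in [5] approaches $r(1-\mu)/\mu$.

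When $K$ is known in advance, other coded placements reproduce centralized rates for any set of $K$ active users. These use MDS codes [8], [9] or Reed–Muller codes [10]. They do not determine the best delivery for the placement of [5]. To our knowledge, earlier analyses of that placement use only the MDS property of the code.

In this work, we ask whether it matters which MDS code is used. We assume that $N\ge K$ and that $\mu$ and $r$ are rational, and we prove three results.

1. There is an MDS code, with large symbols, for which the factor $r$ disappears. For large files and every $K$, a linear delivery achieves the uncoded decentralized rate (Theorem 1).
2. If each file has its own random code over a large field, then for large files and $K\to\infty$ no linear delivery removes any part of the factor $r$ (Theorem 2). For these codes, the delivery of [5] is asymptotically optimal among linear deliveries.
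3. For $\mu=1/2$ and disjoint caches, the best code and delivery give exactly $1-2^{1-K}$ for every $K\ge2$ (Theorem 3). Disjoint caches arise as $r\to\infty$, where the rate in [5] tends to $K/4$.

The first construction combines two known ideas. One is to vary the evaluation points of a Reed–Solomon code from stripe to stripe, as in the regenerating codes of Ye and Barg [11]. The other is the hypercube indexing of coded caching packets [12], [13]. The converse for random codes is a compression argument, in the spirit of minrank bounds for random graphs [14], [15]. Those bounds concern the order of growth, while here we need the exact constant. Broadcasting with generic linear side information is also studied in [16], in a model with generic demands and no file structure.

## II. System Model and Background

Fix rational numbers $\mu\in(0,1)$ and $r\ge1$, and let $q=\mu/r$. Let $\mathbb F$ be a field with $p$ elements. A *symbol* is a vector in $\mathbb F^\ell$. The files $W_1,\dots,W_N$ are independent and uniform, with $F$ symbols each, where $\mu F$ and $n=rF$ are integers. File $j$ is encoded into the $n$ symbols of $W_jG_j$, with $G_j\in\mathbb F^{\ell F\times\ell n}$. The code is MDS if any $F$ of these symbols determine $W_j$.

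As in [5], every user independently caches a uniformly random set of $\mu F$ symbols of each coded file. We number the active users by $[K]=\{1,\dots,K\}$, where $K\le N$. Let $A_{jk}\subseteq[n]$ be the set of symbols of file $j$ held by user $k$, and let $Z_k$ be the whole cache of user $k$.

The *type* of symbol $i$ of file $j$ is $\tau_{ji}=\{k:i\in A_{jk}\}$. It has the distribution
$$\mathsf P(\tau)=q^{|\tau|}(1-q)^{K-|\tau|},\qquad \tau\subseteq[K].$$
A placement is *$\eta$-typical* if every coded file has at least $(1-\eta)n\mathsf P(\tau)$ symbols of each type $\tau$. For fixed $N$, $K$ and $\eta\in(0,1)$, this holds with probability tending to one as $F\to\infty$.

The broadcast $X$ may depend on the codes, the placement and the requests. Each user must decode without error. The rate is the length of $X$ measured in files. A delivery is *linear* if $X$ is an $\mathbb F$-linear function of the files, and it may mix all coordinates of all symbols. For given codes and a given placement, $R_{\rm lin}$ denotes the smallest worst-case rate of a linear delivery.

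The rate of uncoded decentralized prefetching is [2], [3]
$$R_{\rm u}(K)=\frac{1-\mu}{\mu}\left(1-(1-\mu)^K\right)=\sum_{t=1}^K(1-\mu)^t. \tag{1}$$

Let $R_{\rm WU}(K,r)$ be the large-file rate in [5, Theorem 1]. It is achieved by a linear delivery for any MDS codes, and
$$R_{\rm WU}(K,r)\le \frac{1-\mu}{q}=r\,\frac{1-\mu}{\mu}. \tag{2}$$
To see this, note that sending all the multicast messages of [2] for the coded files costs at most $r(1-q)/q$ and gives each user $r(1-q)F$ new symbols. A fraction $(1-\mu)/(r(1-q))$ of each message therefore suffices. The algorithm of [5] sends the messages with the largest audiences first, so it does no worse.

## III. How the Rate Depends on the MDS Code

### A. A Code That Removes the Factor $r$

We begin with an example in which the caches share no symbol, and yet every transmission serves all users.

**Example 1.** Let $\mu=1/2$. Split each file into $2^K$ stripes indexed by $z\in\{0,1\}^K$, and regard each stripe as a polynomial of degree at most one. Take $2K$ distinct points $x_{k,0},x_{k,1}\in\mathbb F$, $k\in[K]$. User $k$ stores the value of stripe $z$ at $x_{k,z_k}$. Any two caches are independent and determine the library, so the users hold distinct symbols of an MDS code.

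Let $w_{j,z}$ be stripe $z$ of the file requested by user $j$, and let $z^{(j)}$ be $z$ with bit $j$ flipped. The server sends
$$X_z=\sum_{j=1}^K\left(w_{j,z}+w_{j,z^{(j)}}\right).$$
User $k$ evaluates $X_z$ at $x_{k,z_k}$. It knows every term except $w_{k,z^{(k)}}(x_{k,z_k})$. It thus obtains a second value of each of its stripes and decodes. Since $\sum_z(-1)^{z_1+\dots+z_K}X_z=0$, one message can be omitted, and the rate is $1-2^{-K}$. ∎

We now treat general $\mu$ and $r$, with a code that does not depend on $K$. Write
$$\mu=\alpha/\varphi,\qquad r=\nu/\varphi,$$
where $\varphi$ is the least common denominator. Then $\alpha<\varphi\le\nu$ and $\varphi\le F$.

*The code.* Let $p\ge n$, and let $g_1,\dots,g_n$ be the generator columns of an $(n,F)$ Reed–Solomon code over $\mathbb F$. Split each file into $\ell=\alpha\,n!$ stripes $w(\pi,t)\in\mathbb F^F$, where $\pi$ is a permutation of $[n]$ and $0\le t<\alpha$. Coded symbol $i$ is
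$$\big(w(\pi,t)\,g_{\pi(i)}\big)_{\pi,t}.$$
We call this the *permuted code*. It is MDS, and relabeling its symbols amounts to renaming its stripes.

*Labels.* Consider an $\eta$-typical placement. Let $n'$ be the largest multiple of $\nu^K$ not exceeding $(1-\eta)n$, and suppose $n'>0$. Label $n'$ of the indices in $[n]$ by tuples
$$i=(i_0,i_1,\dots,i_K)\in[n'/\nu^K]\times\{0,\dots,\nu-1\}^K.$$
Exactly $n'\mathsf P(\tau)$ tuples satisfy $\{k\in[K]:i_k<\alpha\}=\tau$. By typicality, we can relabel the symbols of each file so that user $k$ holds symbol $i$ whenever $i_k<\alpha$.

Let $\sigma_k$ be the permutation of $[n]$ that replaces $i_k$ by $(i_k+1)\bmod\varphi$ when $i_k<\varphi$, and fixes all other indices. The products $\sigma^z=\prod_k\sigma_k^{z_k}$ form a group isomorphic to $\mathbb Z_\varphi^K$. The server treats each coset $\{\pi_0\sigma^z\}$ separately. Within a coset, write $w_j(z,t)$ for stripe $(\pi_0\sigma^z,t)$ of the file requested by user $j$, and put $h_i=g_{\pi_0(i)}$.

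The value $w_j(z,t)h_i$ is stored in symbol $\sigma^{-z}(i)$. Hence, if $i_k<\varphi$,
$$\text{user }k\text{ knows }w_j(z,t)h_i\text{ whenever }(i_k-z_k)\bmod\varphi<\alpha. \tag{3}$$

Finally, fix distinct elements $\xi_y\in\mathbb F$, $y\in\mathbb Z_\varphi$, and let $z^{j\to y}$ be $z$ with entry $j$ replaced by $y$.

**Algorithm 1: Delivery for the permuted code**

1. For each coset, each $0\le s<\varphi-\alpha$ and each $z\in\mathbb Z_\varphi^K$, form
$$X(z,s)=\sum_{j=1}^K\ \sum_{t=0}^{\alpha-1}\xi_{z_j}^{\,t}\sum_{y\in\mathbb Z_\varphi}\xi_y^{\,s}\,w_j(z^{j\to y},t). \tag{4}$$
2. Interpolate $X(\cdot,s)$ as a polynomial in $\xi_{z_1},\dots,\xi_{z_K}$ of degree less than $\varphi$ in each variable. Send the coefficients of the monomials in which some exponent is less than $\alpha$.
3. Send each user $F-n'/r$ further Reed–Solomon coordinates of each stripe of its file.

**Theorem 1.** *Suppose all files are encoded with the permuted code. For every $K$ and every $\eta$-typical placement,*
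$$R_{\rm lin}\le R_{\rm u}(K)+K\left(\eta+\nu^K/n\right).$$
*In particular, as $F\to\infty$, this code achieves $\min\{R_{\rm u}(K),R_{\rm WU}(K,r)\}<(1-\mu)/\mu$ for every $K$.*

**Proof:** If $n'=0$, the bound exceeds $K$ and is trivial. Otherwise we use Algorithm 1. Summand $j$ of (4) has degree less than $\alpha$ in $\xi_{z_j}$. The coefficients omitted in line 2 are therefore zero, and all users learn every $X(z,s)$.

Fix a user $k$, a labeled index $i$ with $i_k<\varphi$, and all entries of $z$ other than $z_k$. Let $J$ be the set of the $\alpha$ values of $z_k$ that satisfy (3). For $z_k\in J$, the user can cancel all summands $j\ne k$ from $X(z,s)h_i$, because these summands do not change $z_k$. What remains is
$$\sum_{t=0}^{\alpha-1}\xi_{z_k}^{\,t}\,b_{s,t},\qquad\text{where}\quad b_{s,t}=\sum_y\xi_y^{\,s}\,w_k(z^{k\to y},t)h_i .$$
The $\alpha$ values $z_k\in J$ give a Vandermonde system, which determines every $b_{s,t}$. In $b_{s,t}$, the terms with $y\in J$ are cached. The $\varphi-\alpha$ values of $s$ give a second Vandermonde system, which determines the other terms.

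Thus user $k$ learns $w_k(z,t)h_i$ for all $z$, all $t$ and all $i$ with $i_k<\varphi$. These are $n'\varphi/\nu=n'/r$ distinct coordinates of each stripe, and line 3 completes the decoding.

A coset contains $\alpha\varphi^K$ stripes of each file, so line 2 has rate
$$\frac{(\varphi-\alpha)\left(\varphi^K-(\varphi-\alpha)^K\right)}{\alpha\varphi^K}=R_{\rm u}(K).$$
Line 3 has rate $K(1-n'/n)\le K(\eta+\nu^K/n)$. The delivery of [5] also remains available, since the code is MDS. ∎

### B. Random Codes Lose the Whole Factor $r$

We next show that, for almost all choices of the codes, no linear delivery improves on (2) in the limit of many users. The idea is that a better delivery must exploit many parity checks of the codes. We will describe these parity checks with fewer than $F$ field elements each. A random code satisfies a given parity check with probability only $p^{-F}$, so it is unlikely to have such checks.

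For numbers $m_k$ and a set $T$, write $m(T)=\sum_{k\in T}m_k$. We use Rado's theorem in its defect form [17], [18]: if $m_k$ vectors are chosen from a subspace $P_k$ for each $k\in S$, the largest dimension they can span is
$$\min_{T\subseteq S}\Big\{\dim\sum_{k\in T}P_k+m(S\setminus T)\Big\}. \tag{5}$$

The following lemma supplies a small set of vectors that nearly spans a space even after a random set of users is removed. Its factor $1/(1-q)$ is what gives the exact constant in Theorem 2.

**Lemma 1.** *For $q,\epsilon,c\in(0,1)$ there are $s$ and $K_1$ such that the following holds for $K\ge K_1$. Let $P_1,\dots,P_K$ be subspaces of a space $\Lambda$ of dimension $d$, with*
$$\sum_k\dim\frac{P_k+\Lambda'}{\Lambda'}\ \ge\ cK\dim\frac{\Lambda}{\Lambda'}\qquad\text{for all subspaces }\Lambda'\subseteq\Lambda. \tag{6}$$
*Then there are integers $0\le m_k\le \frac{sd}{(1-q)K}$, with $m([K])\le \frac d{1-q}$ and with $m_k=0$ whenever $P_k=0$, such that a set $\tau$ drawn from $\mathsf P$ has both of the following properties with probability at least $1-\epsilon$:*

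*(a) $m(\tau)\le \frac{qd}{1-q}+\epsilon d$.*

*(b) One can choose $m_k$ vectors from $P_k$, for each $k\notin\tau$, that together span dimension at least $(1-3\epsilon)d-K$.*

**Proof:** Assume $d>0$, and let $\rho(T)=\dim\sum_{k\in T}P_k$. Choose an integer $s$ with $(1-c)^s\le\epsilon$. Draw $k_1,\dots,k_s$ independently and uniformly from $[K]$, and let $\Delta_t$ be the increase of $\rho$ when $k_t$ is added to $\{k_1,\dots,k_{t-1}\}$. Put
$$x_k=\mathbb E\sum_{t:\,k_t=k}\Delta_t,\qquad m_k=\left\lfloor \frac{x_k}{1-q}\right\rfloor .$$
Then $x_k\le sd/K$, $x([K])\le d$, and $x_k=0$ if $P_k=0$. By (6), each draw removes on average at least a fraction $c$ of the remaining codimension. Hence $x([K])\ge(1-\epsilon)d$.

For $T\subseteq[K]$, define
$$\overline T=\{k:\rho(T\cup\{k\})-\rho(T)\le\epsilon d/s\}.$$
By submodularity,
$$x(\overline T)\le\mathbb E\,\rho\big(\overline T\cap\{k_1,\dots,k_s\}\big)\le\rho(T)+\epsilon d. \tag{7}$$
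Every set $T'$ has a subset $T$ with $|T|\le s/\epsilon$ and $T'\subseteq\overline T$. To find it, keep adding elements of $T'$ that raise $\rho$ by more than $\epsilon d/s$.

For a fixed $B\subseteq[K]$, Hoeffding's inequality shows that
$$x(B\cap\tau)\le q\,x(B)+(1-q)\epsilon d \tag{8}$$
fails with probability at most $\exp(-2(1-q)^2\epsilon^2K/s^2)$. Apply this to $B=[K]$ and to all sets $B=[K]\setminus\overline T$ with $|T|\le s/\epsilon$. The number of these sets is polynomial in $K$. So for large $K$, (8) holds for all of them with probability at least $1-\epsilon$.

On this event, $B=[K]$ gives (a). For (b), take any $T'\subseteq[K]\setminus\tau$, choose $T$ as above, and let $B=[K]\setminus\overline T$. By (8) and (7),
$$\begin{aligned}\rho(T')+m\big([K]\setminus(T'\cup\tau)\big)&\ge\rho(T)+\frac{x(B\setminus\tau)}{1-q}-K\\&\ge\rho(T)+x(B)-\epsilon d-K\\&\ge x([K])-2\epsilon d-K\ \ge\ (1-3\epsilon)d-K.\end{aligned}$$
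Now (5) gives (b). ∎

**Theorem 2.** *Fix $\mu$, $r$ and $0<R_0<r(1-\mu)/\mu$. There are $\eta>0$ and $K_0$ such that the following holds for all $N\ge K\ge K_0$, all $F\ge K/\eta$, all $\ell$ and every $\eta$-typical placement. If $G_1,\dots,G_N$ are independent and uniformly random, then with probability at least $1-C/p$ all the codes are MDS and*
$$R_{\rm lin}>R_0 .$$
*Here $C$ may depend on every parameter except the field.*

**Proof:** Each of the finitely many determinants in the MDS condition vanishes with probability at most $2/p$. It therefore suffices to bound the probability that every $G_j$ has full row rank and a linear delivery of rate at most $R_0$ exists. For this purpose we may treat each field element as a symbol, which preserves typicality, and so assume $\ell=1$. We may also assume that $p$ is large.

Put $D=R_0+r-1$. Since $qR_0<1-\mu$ and $qr=\mu$, we have
$$\frac{qD}{1-q}=1-\gamma\qquad\text{for some }\gamma>0. \tag{9}$$
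Throughout the proof, constants in $O(\cdot)$ depend only on $\mu$, $r$ and $R_0$. We take $\epsilon$ small in terms of these three, set $\eta=\epsilon$, and take $K_0$ large in terms of $\epsilon$. Note that $K\le\epsilon F$. Let $b=\lceil\epsilon F\rceil$.

*Step 1: Decoding subspaces.* Let user $k$ request file $k$, and set the unrequested files to zero. A linear delivery has the form $X=\sum_{j=1}^KW_jV_j$. We view $V_j$ as a map $E\to\mathbb F^F$, where $\dim E\le R_0F$, and $G_j$ as a map $\mathbb F^n\to\mathbb F^F$. Write $\mathbb F^A$ for the vectors of $\mathbb F^n$ supported on $A$.

User $k$ can recover every linear form $W_kv$. Hence, for every $v\in\mathbb F^F$, there is $u\in E$ with
$$V_ku-v\in G_k\mathbb F^{A_{kk}},\qquad V_ju\in G_j\mathbb F^{A_{jk}}\quad(j\ne k).$$
Consequently there is a subspace $U_k\subseteq E$ of dimension $(1-\mu)F$ on which $V_k$ is injective, and there are linear maps $L_{jk}:U_k\to\mathbb F^{A_{jk}}$ with $G_jL_{jk}=V_j$ on $U_k$ for $j\ne k$.

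Let $\widehat U_{jk}=\{(u,L_{jk}u):u\in U_k\}$. For fixed $j$, these graphs all lie in
$$\Gamma_j=\{(u,v)\in E\times\mathbb F^n:V_ju=G_jv\},$$
which has dimension $\dim E+n-F\le DF$.

*Step 2: The parity checks used by the delivery.* For a subspace $\Lambda\subseteq\Gamma_j$, let $c_{jk}(\Lambda)$ be the codimension of $\widehat U_{jk}\cap\Lambda$ in $\widehat U_{jk}$. Choose $\Lambda_j\subseteq\Gamma_j$ to minimize
$$\sum_{k\ne j}\min\{c_{jk}(\Lambda),b\}+\epsilon^2K\dim\Lambda. \tag{10}$$
Let $T_j=\{k\ne j:c_{jk}(\Lambda_j)<b\}$. Comparison with $\Lambda=\Gamma_j$ shows that at most $\epsilon DK+1=O(\epsilon K)$ users lie outside $T_j$.

Put $P_{jk}=\widehat U_{jk}\cap\Lambda_j$ for $k\in T_j$, and $P_{jk}=0$ otherwise. Replacing $\Lambda_j$ by a subspace $\Lambda'$ raises term $k$ of the sum in (10) by at most $\dim((P_{jk}+\Lambda')/\Lambda')$. By minimality, (6) holds with $c=\epsilon^2$.

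Lemma 1 now gives integers $m_{jk}$, and $m_{jk}\le b$ for large $K$. Write $m_j(T)=\sum_{k\in T}m_{jk}$. Call symbol $i$ of file $j$ *good* if $\tau_{ji}$ satisfies (a) and (b). By typicality, all but $2\epsilon n$ symbols of each file are good.

Define
$$Q_j=\{v:(0,v)\in\Lambda_j\},\qquad\kappa_j=\dim Q_j .$$
Since $\Lambda_j\subseteq\Gamma_j$, we have $G_jQ_j=0$. Thus $Q_j$ is a space of parity checks of code $j$.

*Step 3: Test vectors.* We choose subspaces $U'_k\subseteq U_k$ of dimension $2b$, common to all files. For each $j$ and $k\in T_j$, we also choose $m_{jk}$ *test vectors* in $P_{jk}$ whose first components lie in $U'_k$. We claim that this can be done so that

(∗) for every good symbol $i$ of file $j$, the test vectors of the users $k\notin\tau_{ji}$ span a subspace of codimension $O(\epsilon F)$ in $\Lambda_j$.

Choose the $U'_k$ independently and uniformly. For $k\in T_j$, the graph of $L_{jk}$ over $U'_k$ meets $P_{jk}$ in dimension greater than $b$. Choose a uniformly random linearly independent $m_{jk}$-tuple in this intersection.

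The law of this tuple is invariant under all automorphisms of $P_{jk}$, since they extend to $\widehat U_{jk}$. It is therefore uniform over the linearly independent tuples in $P_{jk}$. For fixed $j$, the tuples of different users are statistically independent. They are thus distributed as uniform vectors, conditioned on an event whose probability tends to one as $p\to\infty$.

By (b), each requirement in (∗) holds whenever a certain nonzero polynomial in these vectors, a minor of order at most $DF$, does not vanish. By the Schwartz–Zippel lemma, all requirements can be met at once when $p$ is large.

*Step 4: A short description of the spaces $Q_j$.* Choose $I_j\subseteq[n]$ of size $\kappa_j$ such that restriction to $I_j$ is injective on $Q_j$. Then the map $\Pi_j(u,v)=(u,v|_{I_j})$ is injective on $\Lambda_j$.

We first record the integers $m_{jk}$, the sets $I_j$, the sets of good symbols, and the dimensions of the spaces below. The number of possibilities for these data does not depend on $p$. Next we record bases of all the $U'_k$, using $O(\epsilon KF^2)$ field elements in total. Then, for each $j$, we record four items.

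1. *The first components of the test vectors.* In the recorded bases, these take $2b\,m_j([K])=O(\epsilon F^2)$ elements.

2. *The entries in $I_j$ of their second components.* A test vector of user $k$ can be nonzero in position $i$ only if $k\in\tau_{ji}$. Using (a) for the good symbols, and then (9), the number of entries is
$$\sum_{i\in I_j}m_j(\tau_{ji})\le\kappa_j\Big(\frac{qDF}{1-q}+\epsilon DF\Big)+2\epsilon n\frac{DF}{1-q}=(1-\gamma)\kappa_jF+O(\epsilon F^2).$$
The images of all test vectors under $\Pi_j$ are now known.

3. *Further vectors that complete these images to a spanning set of $\Pi_j\Lambda_j$.* By (∗), $O(\epsilon F)$ vectors suffice, and they take $O(\epsilon F^2)$ elements.

4. *For each $i\in[n]$, the linear form on $\Pi_j\Lambda_j$ that sends $\Pi_j(u,v)$ to $v_i$.* This form vanishes on the images of the test vectors of all users outside $\tau_{ji}$. By (∗), it takes $O(\epsilon F)$ elements if $i$ is good. Otherwise it takes at most $DF$. The total is $O(\epsilon F^2)$.

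Items 3 and 4 determine $\Lambda_j$, and hence $Q_j$. So, for given dimensions $\kappa_1,\dots,\kappa_K$, the tuple $(Q_1,\dots,Q_K)$ belongs to a list that does not depend on the codes and has at most
$$C_1\,p^{\,(1-\gamma)F\sum_j\kappa_j+C_2\epsilon KF^2}$$
members. Here $C_1$ does not depend on $p$, and $C_2=O(1)$.

A fixed tuple with these dimensions satisfies $G_jQ_j=0$ for all $j$ with probability $p^{-F\sum_j\kappa_j}$, because the codes are independent. Take a union bound over the lists with $\gamma F\sum_j\kappa_j\ge C_2\epsilon KF^2+1$. We conclude that, outside an event of probability at most $C/p$, every linear delivery of rate at most $R_0$ has
$$\sum_{j=1}^K\kappa_j=O(\epsilon KF). \tag{11}$$

*Step 5: No delivery of rate at most $R_0$ satisfies (11).* Let $\beta$ be the midpoint of $q$ and $(1-\mu)/R_0$, so that $\beta>q$ and $\beta R_0<1-\mu$. Choose a subspace $E'\subseteq E$ that maximizes
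$$\sum_k\dim(U_k\cap E')-\beta K\dim E',$$
as in the construction of a Harder–Narasimhan filtration. Comparison with $E$ gives
$$\sum_k\dim(U_k\cap E')\ge(1-\mu-\beta R_0)KF. \tag{12}$$
For any linear map $S$ on $E$, comparison with $E'\cap\ker S$ gives
$$\sum_k\dim S(U_k\cap E')\ge\beta K\dim S(E'). \tag{13}$$

For each $j$, choose a linear map $S_j:E\to\mathbb F^n$ such that $G_jS_j=V_j$, and such that $(u,S_ju)\in\Lambda_j$ for all $u$ in the projection of $\Lambda_j$ to $E$. To do so, define $S_j$ on that projection first, and extend it using the surjectivity of $G_j$.

For $k\in T_j$, the map $S_j-L_{jk}$ sends the projection of $P_{jk}$ into $Q_j$. Hence $S_j=L_{jk}$ on a subspace of $U_k$ of codimension at most $b+\kappa_j$.

Let $Y_j=S_j(E')$ and $y_j=\dim Y_j$. Choose $J_j\subseteq[n]$ of size $y_j$ such that restriction to $J_j$ is injective on $Y_j$. For $k\in T_j$,
$$\dim S_j(U_k\cap E')\le b+\kappa_j+\dim\big(Y_j\cap\mathbb F^{A_{jk}}\big)\le b+\kappa_j+|J_j\cap A_{jk}|.$$
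For each of the other $O(\epsilon K)$ users, this dimension is at most $F$.

For large $K$, typicality and the law of large numbers show that all but $2\epsilon n$ symbols have $|\tau_{ji}|\le(q+\epsilon)K$. Therefore
$$\sum_k|J_j\cap A_{jk}|=\sum_{i\in J_j}|\tau_{ji}|\le qKy_j+O(\epsilon KF).$$
Substituting these bounds into (13) gives
$$(\beta-q)\,y_j\le\kappa_j+O(\epsilon F). \tag{14}$$

Finally, $V_j=G_jS_j$ is injective on $U_j$, so $\dim(U_j\cap E')\le y_j$. Combining (12), (14) and (11),
$$(1-\mu-\beta R_0)KF\le\sum_jy_j=O(\epsilon KF).$$
This is false for small $\epsilon$. ∎

Theorem 2 and (2) determine the limit for independent random codes. Taking $p\to\infty$, then $F\to\infty$, and then $K\to\infty$, we have
$$R_{\rm lin}\ \longrightarrow\ r\,\frac{1-\mu}{\mu}\qquad\text{in probability.}$$
Theorem 2 allows any $\ell$, including that of the permuted code. So, with the same alphabet, the same cached positions and the same class of deliveries, replacing random codes by the permuted code divides the limiting rate by at least $r$. By (2), no MDS codes have a larger limiting rate than random ones.

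### C. Disjoint Caches

If $r\to\infty$ with $F$, $N$ and $K$ fixed, the active users hold disjoint sets of symbols with probability tending to one. For $\mu=1/2$ and $K=2$, the rate tends to $1/2$ as $r$ grows [5, Example 2]. We close this section with the exact answer for all $K$.

**Theorem 3.** *Let $\mu=1/m$ for an integer $m$ with $2\le m\le K$, and suppose the active users hold disjoint sets of symbols of every file.*

*(i) For any MDS codes, every delivery, linear or not, has worst-case rate at least $R_{\rm u}(K-m+1)$.*

*(ii) For $m=2$ and every $n\ge 2$, there is an $(n,2)$ MDS code with $\ell=2^{n-1}$ for which a linear delivery attains this bound, $1-2^{1-K}$, for all $2\le K\le n$.*

**Proof:** (i) Let user $k$ request file $k$, and measure entropy in files. We select users one at a time. Let $Y$ consist of all files except those requested by the users selected so far. Initially $H(X|Y)=0$.

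By the MDS property, the caches of any set $T$ of $m$ users are independent given $Y$. Hence
$$\sum_{k\in T}I(X;Z_k|Y)\le I\big(X;(Z_k)_{k\in T}\,\big|\,Y\big)\le H(X|Y).$$
As long as $m$ unselected users remain, one of them therefore satisfies $H(X|Y,Z_k)\ge(1-\mu)H(X|Y)$. Select this user, and let $Y'$ be $Y$ without $W_k$. Since $X$ and $Z_k$ determine $W_k$,
$$H(X|Y')\ge H(X|Y',Z_k)=H(W_k|Y',Z_k)+H(X|Y,Z_k)\ge(1-\mu)\big(1+H(X|Y)\big).$$
This step can be taken $K-m+1$ times, and (1) gives the bound.

(ii) Let $\mathcal A$ be the Clifford algebra over $\mathbb F$ with generators $e_1,\dots,e_n$ and relations
$$e_i^2=0,\qquad e_ie_j+e_je_i=1\quad(i\ne j).$$
We use two standard facts [19]. First, the $2^n$ ordered monomials form a basis. Second, there are linear maps $\partial_j$ with $\partial_j1=0$ and
$$\partial_j(e_kw)=\delta_{jk}\,w-e_k\,\partial_jw. \tag{15}$$

A file is an element $W\in\mathcal A$. Its $i$th symbol is $e_iW$, which lies in a space of dimension $2^{n-1}$. The code is MDS because $W=e_i(e_jW)+e_j(e_iW)$ for $i\ne j$.

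Permutations of the generators are automorphisms of $\mathcal A$. After applying one to each file, we may assume that user $k$ holds symbol $k$ of every file. Let $\mathcal A_K$ be the subalgebra generated by $e_1,\dots,e_K$. Expand each file in the monomials of $e_{K+1},\dots,e_n$, with left coefficients in $\mathcal A_K$, and split each coefficient into its even and odd parts.

Right multiplication by $e_1+e_2$ changes parity, commutes with left multiplication, and is invertible because $(e_1+e_2)^2=1$. Each file is therefore equivalent to a list of elements $w\in\mathcal A_K$ that have the parity of $K-1$. Each $w$ ranges over a space of dimension $2^{K-1}$, and user $k$ knows $e_kw$.

For each position in the list, let $w_j$ be the element requested by user $j$. The server sends $X=\sum_j\partial_jw_j$. By (15), user $k$ recovers
$$w_k=e_kX+\sum_j\partial_j(e_kw_j).$$
The monomials in $X$ have the parity of $K$ and degree less than $K$. There are $2^{K-1}-1$ of them, so the rate is $1-2^{1-K}$. ∎

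## IV. Numerical Results

Table I evaluates the rate formulas for $\mu=1/2$.

**Table I.** Worst-case rates for $\mu=1/2$ and $N\ge K$.

| Scheme | $K=2$ | $K=4$ | $K=8$ | $K=16$ | $K\to\infty$ |
|---|---|---|---|---|---|
| Delivery of [5], $r=2$ | 0.625 | 0.836 | 1.042 | 1.233 | 2 |
| Permuted code (Theorem 1), $r=2$ | 0.625 | 0.836 | 0.996 | 0.99998 | 1 |
| Delivery of [5], $r\to\infty$ | 0.5 | 1 | 2 | 4 | $\infty$ |
| Optimum for disjoint caches (Theorem 3) | 0.5 | 0.875 | 0.992 | 0.99997 | 1 |

In [5], $r$ is tuned to an expected number of users. The first row shows the cost when many more users arrive. By Theorem 2, no linear delivery lowers the limit of that row for independent random codes over a large field. The permuted code keeps the gain of [5] for small $K$, and its rate never exceeds that of uncoded decentralized prefetching.

## V. Conclusion

The MDS property does not determine the best delivery rate of MDS-coded prefetching. For $N\ge K$, large files and a large field, independent random codes have the limiting linear rate $r(1-\mu)/\mu$, while a permuted Reed–Solomon code stays below $(1-\mu)/\mu$. For disjoint caches that each hold half the library, the optimum over all MDS codes and deliveries is $1-2^{1-K}$.

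Theorem 2 does not cover nonlinear deliveries or a single random code shared by all files. Our constructions also need very large symbols, and the smallest symbol size that removes the factor $r$ remains open.
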